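\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\name}{\textsc{RnC}}
\newcommand{\loss}{\mathcal{L}_{\text{\textsc{RnC}}}}
\newcommand{\Eref}[1]{Eqn.~(\ref{#1})}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Merge or Average: A Short Proof of the\\ Rank-\textsc{n}-Contrast Ordering Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rank-\textsc{n}-Contrast (\name) loss of Zha et al.\ comes with an ordering guarantee: once the loss is close enough to its lower bound, feature similarities follow label distances with any prescribed margin. The original proof isolates extreme scores, solves an auxiliary minimization problem, and feeds its estimate for tied samples into a second estimate for untied ones. We prove the theorem directly from the inequality of arithmetic and geometric means, by either \emph{merging} two softmax probabilities or \emph{averaging} them. The proof needs no additional assumption, and its explicit threshold is never smaller than the original one.
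\end{abstract}

\section{Introduction}

Regression targets are ordered, and a representation built for regression should reflect that order. Zha et al.~\citep{zha2023} designed the \name\ loss for this purpose. Their main theorem says that a batch whose loss is close enough to an explicit lower bound $L^\star$ is \emph{$\delta$-ordered}. Seen from any anchor, two samples at the same label distance then have scores within $\delta$ of each other, and a nearer sample outscores a farther one by more than $1/\delta$.

However, the proof of this fact is a long computation \citep[Appendix~A.3]{zha2023}. In each group of tied samples, it separates the largest and smallest scores, applies Jensen's inequality to the others, and minimizes over an auxiliary parameter by differentiation. This settles the ties. The result is then used to control a denominator in a further estimate, which yields the margin.

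We show that these steps can be dropped. Each group of tied samples enters the loss through a product of probabilities, and a loss near $L^\star$ means that every such product is nearly as large as the inequality of arithmetic and geometric means (AM--GM) permits. A badly ordered pair would let us enlarge one product past that limit, by \textbf{\emph{merging}} its two probabilities or by \textbf{\emph{averaging}} them. This gives two contributions:
\begin{itemize}
\item We prove the main theorem of \citep{zha2023} in full from AM--GM. The two cases are independent, and each takes one substitution.
\item We obtain a threshold that is at least as large as the original one and does not involve the sizes of the tied groups.
\end{itemize}

\section{Related Work}

\textbf{Ordering Guarantees.}
The loss, the bound $L^\star$, the notion of $\delta$-ordering, and the main theorem are due to Zha et al.~\citep{zha2023}. We also keep their opening step, which groups the terms by label distance and bounds each group by Jensen's inequality for the logarithm, that is, by AM--GM. Zhang et al.~\citep{zhang2025} prove the corresponding theorem for video frames. They too deduce the margin from the bound for ties, with the same dependence on group sizes. Li et al.~\citep{li2026} use $\delta$-ordering for policy representations. Omar and Gal~\citep{omar2026} show that an anchor's \name\ loss decreases when a little similarity is moved from a farther sample to a nearer one that does not outscore it. That is also a change of two coordinates, but it gives a local monotonicity property, whereas we bound the distance from $L^\star$. We are not aware of an earlier simplification of the proof in \citep{zha2023}.

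\medskip\noindent
\textbf{Lower Bounds and Inequalities.}
Equality cases of lower bounds have been used to describe the minimizers of supervised \citep{graf2021} and weighted \citep{vock2026} contrastive losses. Replacing two numbers by their mean to increase a product is the classical smoothing step in proofs of AM--GM \citep[Chapter~II]{hardy1952}. Our addition is the observation that this step, together with merging, already gives the whole ordering theorem.

\section{Our Approach: Merge or Average}

\textbf{Problem Setup.}
Write $[I]=\{1,\dots,I\}$. A batch consists of $2N$ embeddings $\boldsymbol v_i$ with labels $\tilde{\boldsymbol y}_i$. A similarity $\operatorname{sim}$, a temperature $\tau>0$, and a label distance $d$ determine the numbers
\[
s_{i,j}:=\operatorname{sim}(\boldsymbol v_i,\boldsymbol v_j)/\tau,
\qquad
d_{i,j}:=d(\tilde{\boldsymbol y}_i,\tilde{\boldsymbol y}_j).
\]
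Our proofs use only that these numbers are real. The \name\ loss \citep{zha2023} is
\begin{equation}
\label{eq:loss}
\loss:=\frac{1}{2N(2N-1)}\sum_{i=1}^{2N}\sum_{j\ne i}
-\log\frac{\exp(s_{i,j})}{\sum_{k\ne i:\ d_{i,k}\ge d_{i,j}}\exp(s_{i,k})}.
\end{equation}

\noindent
\textbf{The Two Substitutions.}
The samples at one label distance from an anchor share a denominator in \Eref{eq:loss}. Their terms therefore add up to $-\log\prod_j p_j$, where the probabilities $p_j$ have sum at most $1$. We ask: \emph{how much can this product grow while the sum stays at most $1$?} If $k$ is a farther sample, then $p_k$ is unused by the group, and we may \textbf{\emph{merge}} it into $p_j$. If $k$ is tied with $j$, we may \textbf{\emph{average}} $p_j$ and $p_k$.

\medskip\noindent
\textbf{Interpretation.}
Either substitution multiplies the product by a factor that depends only on $p_k/p_j=\exp(s_{i,k}-s_{i,j})$. The denominator, the group size, and all other scores cancel, so none of them has to be estimated. The new numbers serve only as an input to AM--GM and need not come from any embedding.

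\section{Theoretical Analysis}

We first bound each triple of samples in terms of the loss, and then read off the main theorem. Appendix~\ref{sec:proof} contains both proofs.

\medskip\noindent
\textbf{Notations.}
For an anchor $i$, let $D_{i,1}<\dots<D_{i,M_i}$ be the distinct values of $d_{i,j}$ over $j\ne i$, and let $n_{i,m}$ count the indices $j\ne i$ with $d_{i,j}=D_{i,m}$. The bound of \citep{zha2023} and the total excess over it are
\[
L^\star:=\frac{1}{2N(2N-1)}\sum_{i=1}^{2N}\sum_{m=1}^{M_i}n_{i,m}\log n_{i,m},
\qquad
\Delta:=2N(2N-1)\,(\loss-L^\star).
\]

\begin{definition}[$\delta$-ordered feature embeddings \citep{zha2023}]
\label{def:order}
Let $0<\delta<1$. A batch of embeddings is called \emph{$\delta$-ordered} when every $i\in[2N]$ and $j,k\in[2N]\setminus\{i\}$ satisfy
\[
\begin{cases}
s_{i,j}>s_{i,k}+1/\delta & \text{if } d_{i,j}<d_{i,k},\\
|s_{i,j}-s_{i,k}|<\delta & \text{if } d_{i,j}=d_{i,k},\\
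s_{i,j}<s_{i,k}-1/\delta & \text{if } d_{i,j}>d_{i,k}.
\end{cases}
\]
\end{definition}

Merging and averaging give one inequality each.

\begin{theorem}[The excess bounds every triple]
\label{thm:triple}
We have $\Delta\ge0$. Moreover, for all $i\in[2N]$ and $j,k\in[2N]\setminus\{i\}$,
\begin{align}
1+\exp(s_{i,k}-s_{i,j})&\le e^{\Delta} &&\text{if } d_{i,j}<d_{i,k},\label{eq:merge}\\
\cosh^2\!\Big(\frac{s_{i,j}-s_{i,k}}{2}\Big)&\le e^{\Delta} &&\text{if } d_{i,j}=d_{i,k}.\label{eq:average}
\end{align}
\end{theorem}

Evaluating the left-hand sides at the gaps $1/\delta$ and $\delta$ leads to \citep[Theorem~3]{zha2023}, which we state with an explicit threshold.

\begin{theorem}[Main theorem]
\label{thm:main}
Given $0<\delta<1$, put
\[
\epsilon:=\frac{\log\min\big\{1+e^{-1/\delta},\ \cosh^2(\delta/2)\big\}}{2N(2N-1)}>0.
\]
Every batch with $\loss<L^\star+\epsilon$ is $\delta$-ordered.
\end{theorem}

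\noindent
\textbf{Comparison to the Original Threshold.}
The statement in \citep{zha2023} asks only for some $\epsilon>0$. Since $2\log\frac{1+e^\delta}{2}-\delta=\log\cosh^2(\delta/2)$, the value used in its proof can be written as
\[
\epsilon_0=\frac{\log\min\big\{1+e^{-1/\delta}/(n_{\max}e^{\delta}),\ \cosh^2(\delta/2)\big\}}{2N(2N-1)},
\qquad n_{\max}:=\max_{i,m}n_{i,m}.
\]
Hence $\epsilon\ge\epsilon_0$, and Theorem~\ref{thm:main} recovers the quantitative content of that proof as well. For fixed labels, $\epsilon/\epsilon_0\to n_{\max}$ as $\delta\to0$.

\medskip\noindent
\textbf{From One Batch to Random Batches.}
Zha et al.\ pass to random batches through Markov's inequality. Our $\epsilon$ is the same for all batches of size $2N$, and $\loss-L^\star\ge0$, so their argument gives
$\mathbb P(\text{the batch is not $\delta$-ordered})\le \mathbb E[\loss-L^\star]/\epsilon$.

\section{Limitations}

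As in \citep{zha2023}, the theorem does not say that training reaches the threshold. The threshold is also exponentially small in $1/\delta$, and no proof can avoid this. Take $N=2$, labels $0,0,1,1$ with the usual distance, and embeddings $0,0,\tau/\delta,\tau/\delta$ on the real line, with negative distance as the similarity. The score gap is exactly $1/\delta$, so the batch is not $\delta$-ordered, yet $\Delta=4\log(1+2e^{-1/\delta})\le 8e^{-1/\delta}$.

\section{Conclusion}

The ordering theorem for \name\ follows from the same inequality as its lower bound. Applied to the probabilities of a tied group, AM--GM gives $\loss\ge L^\star$. Applied after merging, it gives the margin, and applied after averaging, it controls the ties.

\appendix
\section{Proofs}
\label{sec:proof}

We use AM--GM in the following form: \emph{$n$ positive numbers with sum at most $1$ have product at most $n^{-n}$.}

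\subsection{Proof of Theorem~\ref{thm:triple}}

For an anchor $i$ and $m\in[M_i]$, consider the group $G:=\{l\ne i: d_{i,l}=D_{i,m}\}$, of size $n=n_{i,m}$, inside $S:=\{l\ne i: d_{i,l}\ge D_{i,m}\}$. Put
\[
p_l:=\frac{\exp(s_{i,l})}{\sum_{h\in S}\exp(s_{i,h})}\quad(l\in S),
\qquad
E_{i,m}:=-\log\Big(n^n\prod_{l\in G}p_l\Big).
\]
The definitions of $\loss$ and $L^\star$ give $\Delta=\sum_{i,m}E_{i,m}$. Every term is nonnegative by AM--GM, so $0\le E_{i,m}\le\Delta$.

Suppose we alter the list $(p_l)_{l\in G}$, keeping its entries positive and its sum at most $1$, and its product is multiplied by $R$. Then AM--GM gives $R\prod_{l\in G}p_l\le n^{-n}$, and so
\begin{equation}
\label{eq:gain}
R\le e^{E_{i,m}}\le e^{\Delta}.
\end{equation}
Given $i,j,k$, choose $m$ with $j\in G$.
\begin{itemize}
\item \textbf{Merge.} If $d_{i,j}<d_{i,k}$, replace $p_j$ by $p_j+p_k$. The sum stays at most $1$ because $k\in S\setminus G$, and
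\[
R=\frac{p_j+p_k}{p_j}=1+\exp(s_{i,k}-s_{i,j}).
\]
\item \textbf{Average.} If $d_{i,j}=d_{i,k}$, replace both $p_j$ and $p_k$ by $(p_j+p_k)/2$. The sum is unchanged because $k\in G$, and
\[
R=\frac{(p_j+p_k)^2}{4p_jp_k}=\cosh^2\!\Big(\frac{s_{i,j}-s_{i,k}}{2}\Big).
\]
\end{itemize}
In these two cases, \Eref{eq:gain} gives \Eref{eq:merge} and \Eref{eq:average}, respectively. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The hypothesis says that $e^\Delta<\min\{1+e^{-1/\delta},\cosh^2(\delta/2)\}$. If $d_{i,j}<d_{i,k}$, then \Eref{eq:merge} gives $s_{i,k}-s_{i,j}<-1/\delta$. Exchanging $j$ and $k$ covers $d_{i,j}>d_{i,k}$. If $d_{i,j}=d_{i,k}$, then \Eref{eq:average} gives $|s_{i,j}-s_{i,k}|<\delta$, since $\cosh^2 x$ increases with $|x|$. \qed

\end{document}
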